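# Annealed Bridge Matching for Optimal Transport: relaxation time, regularization path and rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Markovian Fitting (IMF), the algorithm behind diffusion Schrödinger bridge matching, computes entropic optimal transport (OT) plans by refitting a diffusion model to its own input-output pairs. To approximate OT, its inverse temperature $\beta$ must be large. The known rates, however, require a high temperature, Gaussian marginals or a finite state space, and so leave out the setting of generative modeling. We determine the worst-case dependence on $\beta$ in this setting, up to logarithms. For a strongly log-concave source and an *arbitrary* target in the unit ball of $\mathbb R^d$, IMF reaches relative entropy $\eta$ in $\tilde O(\beta^2d^2)$ iterations, with polylogarithmic dependence on $1/\eta$, and $\Omega(\beta^2)$ iterations can be necessary. We then transfer Chizat's analysis of Annealed Sinkhorn to IMF with one iteration per temperature. The iterates follow the path of Schrödinger bridges, with an entropic error of order $\beta_t^{-1}$ and a relaxation error of order $\beta_t-\beta_{t-1}$. A single run solves unregularized OT at the rate $\tilde O(d^2/\sqrt t)$. The main tool is a rigidity inequality for vector fields whose Jacobian is, on average, almost positive semidefinite.

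## 1 Introduction

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, $\Gamma(\mu,\nu)$ the set of their couplings, and $c(x,y)=\frac12|x-y|^2$. The OT problem and its entropic regularization at inverse temperature $\beta$ are

$$\mathrm{OT}=\min_{\pi\in\Gamma(\mu,\nu)}\langle c,\pi\rangle,\qquad \mathrm{EOT}_\beta=\min_{\pi\in\Gamma(\mu,\nu)}F_\beta(\pi),\qquad F_\beta(\pi)=\langle c,\pi\rangle+\beta^{-1}I(\pi),$$

where $I(\pi)=\mathrm{KL}(\pi|\mu\otimes\nu)$. The minimizer $\pi^*_\beta$ of $F_\beta$ is the static Schrödinger bridge. In generative modeling, $\mu$ is Gaussian while $\nu$ may be multimodal, discrete or carried by a manifold. We therefore assume:

**(A)** *$\mu$ is $1$-strongly log-concave, $\nu$ is supported in the closed unit ball, and $\beta\ge1$.*

An $a$-strongly log-concave source and a target of radius $R$ reduce to (A) by rescaling, which replaces $\beta$ by $\beta R/\sqrt a$.

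**Iterative Markovian Fitting.** IMF (Peluchetti, 2023; Shi et al., 2023) joins the pairs of the current coupling by Brownian bridges, builds a Markov diffusion with the same time marginals, and returns the law of its endpoints. Alg. 1 writes this step in the time variable $\tau=s/(1-s)$. The usual bridge on $[0,1]$ is $(1-s)\theta_\tau$, and the usual Markovian projection is $(1-s)\xi_\tau$.

> **Algorithm 1: Annealed IMF** (standard IMF if $(\beta_t)$ is constant)
>
> 1. **Input:** $\pi_0\in\Gamma(\mu,\nu)$ and a schedule $(\beta_t)_{t\ge0}$.
> 2. **For** $t=1,2,\dots$ let $\pi_t=\mathcal R_{\beta_t}(\pi_{t-1})$, where, for $(X,Y)\sim\pi$ and an independent Brownian motion $W$,
>
> $$\begin{aligned}\theta_\tau&=X+\tau Y+\beta^{-1/2}W_\tau&&\text{interpolate}\\ m_\tau(z)&=\mathbb E[Y\mid\theta_\tau=z]&&\text{regress}\\ d\xi_\tau&=m_\tau(\xi_\tau)\,d\tau+\beta^{-1/2}dW_\tau,\quad\xi_0\sim\mu&&\text{simulate}\\ \mathcal R_\beta(\pi)&=\mathrm{law}\big(\xi_0,\ \textstyle\lim_{\tau\to\infty}\xi_\tau/\tau\big)&&\text{keep the endpoints}\end{aligned}$$

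The two original papers prove convergence to $\pi^*_\beta$ without a rate. Rates were later obtained for Gaussian marginals (Kholkin et al., 2024) and on finite state spaces (Sokolov and Korotin, 2025). The closest result to ours is that of Gentiloni Silveri et al. (2025). They prove exponential convergence when *both* marginals are strongly or weakly log-concave and the time horizon is large, that is, when $\beta$ is small.

At $\beta=\infty$, IMF becomes iterated rectified flow (Liu et al., 2023), which has non-optimal fixed points even for a Gaussian source. From such examples, Hertrich et al. (2025, App. F) suggest that IMF becomes arbitrarily slow as $\beta\to\infty$. To our knowledge, it has remained open whether this slowdown is polynomial or exponential in $\beta$ and $d$ for general data. For Sinkhorn's algorithm, polynomial dependence on $\beta$ was proved by Chizat et al. (2026).

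**Annealing.** Chizat (2024) studies Sinkhorn's algorithm with one iteration per temperature. His key observation is that cooling acts on the iterates as a linear term $\alpha_tc$, where $\alpha_t=\beta_t-\beta_{t-1}$. For a proxy of the iterates, the regularization path, he derives an entropic error of order $\beta_t^{-1}$ and a relaxation error of order $\alpha_t$, which balance at $\beta_t\asymp\sqrt t$. Lipinski and Buze (2026) analyze a potential-preserving variant. We carry Chizat's idea over to IMF. His argument uses the convexity of a mirror descent objective, for which we know no counterpart here, and most of our work goes into replacing it.

**Contributions.**

- In Section 2, we show that IMF relaxes in $\tilde O(\beta^2d^2)$ iterations under (A) (Thm. 2.1), and that the exponent of $\beta$ is optimal (Prop. 2.3).
- In Section 3, we bound the distance from the annealed iterates to the path $(\pi^*_{\beta_t})$, and obtain the rate $\tilde O(d^2/\sqrt t)$ for OT (Thm. 3.1).
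- In Section 4, we prove the error bound behind these results (Thm. 4.1). It rests on a rigidity inequality (Prop. 4.2) and a log-Sobolev inequality for couplings at low temperature (Prop. 4.3).
- In Section 5, we extend the guarantees to discrete-time IMF.

Throughout, the regression and simulation steps are exact.

### 1.1 Notation

The letters $C,C_0,C_1,\dots$ denote universal constants, and $\tilde O$ hides logarithmic factors. The nuclear, Frobenius and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The law of $Y$ given $X=x$ under $\pi$ is $\pi_x$. For a probability measure $b$ on the unit ball, its *tilt* is the probability measure $b[z](dy)\propto e^{\beta\langle z,y\rangle}b(dy)$. We set

$$H_\beta(\pi)=\mathrm{KL}(\pi|\pi^*_\beta),\qquad \delta_\tau(\pi)=I(X;Y\mid\theta_\tau),$$

where $\pi^*_\beta$ is always the bridge with the same marginals as $\pi$. The conditional mutual information $\delta_\tau$ measures the failure of the Markov property at time $\tau$. We often use that, for any kernel $q$,

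$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y|X,Z)\,\big|\,q_Z\big)=I(X;Y|Z)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y|Z)\,\big|\,q_Z\big).\tag{1}$$

A density $e^{-V}$ is $a$-strongly log-concave if $V-\frac a2|\cdot|^2$ is convex, possibly with infinite values. Its centered one-dimensional projections are then sub-Gaussian with variance proxy $1/a$, and its convolution with $\mathcal N(0,\sigma^2\mathrm I)$ is $(a^{-1}+\sigma^2)^{-1}$-strongly log-concave (Saumard and Wellner, 2014).

## 2 Convergence at a fixed temperature

### 2.1 The quantitative picture

**Theorem 2.1 (Relaxation time of IMF).** *Assume (A). Let $\eta\in(0,\frac13]$, $\ell=\log(\beta d/\eta)$ and*

$$K\ge C\beta^2(d+\ell)^2\ell.\tag{2}$$

*Every $\pi\in\Gamma(\mu,\nu)$ with $I(\pi)<\infty$ satisfies*

$$H_\beta(\mathcal R_\beta\pi)\le\Big(1-\frac1K\Big)H_\beta(\pi)+\frac\eta K.\tag{3}$$

*In particular, for any $\pi_0\in\Gamma(\mu,\nu)$ and $t\ge1$, standard IMF satisfies*

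$$\mathrm{KL}(\pi_t|\pi^*_\beta)\le\eta+6\beta d\,e^{-(t-1)/K}.$$

Thus $O(\beta^2(d+\ell)^2\ell^2)$ iterations give relative entropy at most $2\eta$. The target enters only through its radius.

The exponent $2$ has a simple interpretation. If $\nu$ has separated modes, a nearly deterministic coupling cuts the source into cells which drift apart. Trajectories from different cells meet only if they start within about $1/\beta$ of an interface. One step then dissipates relative entropy of order $1/\beta$, while a misplaced interface costs relative entropy of order $\beta$.

*Proof.* Lem. 2.2 below gives $H_\beta(\mathcal R_\beta\pi)\le H_\beta(\pi)-\delta_\tau(\pi)$ for all $\tau>0$. Thm. 4.1 gives a $\tau$ with $\delta_\tau(\pi)\ge(H_\beta(\pi)-\eta)/K$. This proves (3). Iterate (3) from $H_\beta(\pi_1)\le6\beta d$, which is also in Lem. 2.2. ∎

### 2.2 The descent property

The next lemma is a form of the Pythagorean identity of Shi et al. (2023). We prove it because our targets may be singular.

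**Lemma 2.2 (Descent).** *Under (A), $\mathcal R_\beta$ maps $\Gamma(\mu,\nu)$ to itself. For all $\pi\in\Gamma(\mu,\nu)$ and $\tau>0$,*

$$H_\beta(\mathcal R_\beta\pi)+\delta_\tau(\pi)\le H_\beta(\pi)\qquad\text{and}\qquad H_\beta(\mathcal R_\beta\pi)\le6\beta d.$$

*Proof.* **The map is well defined.** Since $|m_\tau|\le1$, the equation for $\xi$ has a unique weak solution, which is Markov. The mimicking theorem (Brunick and Shreve, 2013, Cor. 3.7) says that $\xi_\tau$ and $\theta_\tau$ have the same law for each $\tau$. Moreover,

$$d(\xi_\tau/\tau)=\tau^{-1}\big(m_\tau(\xi_\tau)-\xi_\tau/\tau\big)d\tau+\tau^{-1}\beta^{-1/2}dW_\tau,$$

and $\mathbb E|m_\tau(\xi_\tau)-\xi_\tau/\tau|\le\mathbb E|Y-\theta_\tau/\tau|=O(\tau^{-1/2})$. Hence $\xi_\tau/\tau$ converges almost surely. Its limit $Y'$ has law $\nu$ because $\theta_\tau/\tau\to Y$.

**Descent.** Let $P$, $M$ and $Q$ be the laws on $[0,T]$ of $\theta$, $\xi$ and $X+\beta^{-1/2}W$. Let $P^*$ be the law of $\theta$ when $\pi=\pi^*_\beta$. With $b^*$ from Lem. A.1, Girsanov's theorem gives

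$$\log\frac{dM}{dQ}(\omega)=\beta\int_0^T\langle m_\tau(\omega_\tau),d\omega_\tau\rangle-\frac\beta2\int_0^T|m_\tau(\omega_\tau)|^2d\tau,\qquad\frac{dP^*}{dQ}(\omega)=\frac{g_T(\omega_T)}{g_0(\omega_0)},$$

where $g_T(z)=\int e^{\beta\langle z,y\rangle-\beta T|y|^2/2}\,b^*(dy)$.

The first expression has mean $\frac\beta2\int_0^T\mathbb E|m_\tau(\theta_\tau)|^2d\tau$ under both $P$ and $M$. The logarithm of the second has linear growth, and has the same mean under $P$ and $M$ since their time marginals agree. Therefore

$$\mathrm{KL}(P|M)+\mathrm{KL}(M|P^*)=\mathrm{KL}(P|P^*)\le H_\beta(\pi).$$

Let $T\to\infty$ and apply data processing to $\omega\mapsto(\omega_0,\omega_\tau,\lim_T\omega_T/T)$. The second term on the left is at least $H_\beta(\mathcal R_\beta\pi)$. The first is at least $\delta_\tau(\pi)$ by (1), since the law of $Y'$ given $(\xi_0,\xi_\tau)$ depends only on $\xi_\tau$.

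**A priori bound.** The relative entropy of $\mathrm{law}(\xi_1|\xi_0)$ with respect to $\mathcal N(\xi_0,\mathrm I/\beta)$ is at most $\beta/2$. Changing the reference to $\mathcal N(\mathbb EX,\mathrm I)$ and using $\mathbb E|\theta_1-\mathbb EX|^2\le5d$, we get

$$I(\xi_0;Y')\le I(\xi_0;\xi_1)\le\tfrac\beta2+\tfrac d2\log\beta+\tfrac{5d}2\le4\beta d.$$

By Lems. A.1 and A.2, $H_\beta(\mathcal R_\beta\pi)\le I(\xi_0;Y')+2\beta\sqrt d\le6\beta d$. ∎

### 2.3 A discussion on tightness

**Proposition 2.3 (Lower bound).** *Let $d\ge2$, $\mu=\mathcal N(0,\mathrm I)$ and $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$. For all large enough $\beta$, there is $\pi_0\in\Gamma(\mu,\nu)$ such that standard IMF satisfies $\mathrm{KL}(\pi_t|\pi^*_\beta)\ge\frac1{25}$ for all $t\le\beta^2/1280$.*

The initial coupling splits the source along a tilted hyperplane, as does a non-optimal fixed point of rectified flow in Hertrich et al. (2025). The proof is in App. B. We do not know whether the factor $d^2$ in Thm. 2.1 is needed.

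## 3 The regularization path

We now let the temperature vary. A schedule is *concave* if its increments $\alpha_t=\beta_t-\beta_{t-1}$ are nonnegative and nonincreasing. Since IMF preserves both marginals, its natural regularization path is $(\pi^*_{\beta_t})$, and its iterates need no rounding.

**Theorem 3.1 (Convergence rate of Annealed IMF).** *Assume (A), and let $(\beta_t)$ be concave with $\beta_0\ge1$. For any $\pi_0\in\Gamma(\mu,\nu)$ and any $t\ge3$ such that $t\ge C_1\beta_t^2d^2\log^4t$,*

$$\mathrm{KL}(\pi_t|\pi^*_{\beta_t})\le C\big(\beta_t\,\alpha_{\lceil t/2\rceil}\,d^3\log^4t+t^{-1}\big),\tag{4}$$

$$\langle c,\pi_t\rangle-\mathrm{OT}\le\underbrace{\frac{d(3+\log\beta_t)}{\beta_t}}_{\text{entropic error}}+\underbrace{C\big(\alpha_{\lceil t/2\rceil}\,d^3\log^4t+t^{-1}\big)}_{\text{relaxation error}}.\tag{5}$$

*In particular, for a small universal $c_0>0$, the schedule $\beta_t=1+\frac{c_0\sqrt{t+150}}{d\log^2(t+150)}$ gives, for all $t\ge3$,*

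$$\langle c,\pi_t\rangle-\mathrm{OT}\le\frac{Cd^2\log^3t}{\sqrt t}.\tag{6}$$

The two terms in (5) have the form found by Chizat (2024, Thm. 3.2) for his proxy. Here they bound the error of the iterates themselves.

- **Entropic error.** This term bounds the bias of the bridge $\pi^*_{\beta_t}$ and does not depend on the algorithm.
- **Relaxation error.** This term comes from lagging behind the moving bridge. For $\beta_t=(1+t)^\kappa$ with $0<\kappa<\frac12$, the bound (4) is $\tilde O(d^3t^{2\kappa-1})$. One run thus approximates the successive bridges with an error that vanishes in relative entropy.

*Proof.* Write $H_k=H_{\beta_k}(\pi_k)$ and $S=d(3+\log\beta_t)$. Cooling adds a linear term to the scaled objective:

$$\beta_kF_{\beta_k}=\beta_{k-1}F_{\beta_{k-1}}+\alpha_k\langle c,\cdot\rangle.$$

The minimum therefore increases by at least $\alpha_k\mathrm{OT}$. For $2\le k\le t$, Lems. A.1 and A.2 give

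$$H_{\beta_k}(\pi_{k-1})\le H_{k-1}+\alpha_k\big(\langle c,\pi_{k-1}\rangle-\mathrm{OT}\big)\le H_{k-1}+\frac{\alpha_k}{\beta_{k-1}}(H_{k-1}+S).\tag{7}$$

Let $s=\lceil t/2\rceil$ and $\gamma=\alpha_s/\beta_s$. By concavity, $\gamma\le1/s$, $\beta_t\le2\beta_s$, and $\alpha_k/\beta_{k-1}\le\gamma$ for $k>s$.

Take $\eta=1/t$. Since $\beta_td\le t$, the number $K=C_2\beta_t^2d^2\log^3t$ satisfies (2) at every step $k\le t$. For $C_1\ge12C_2$ we have $t\ge12K\log t$, and so $\gamma\le1/(2K)$. Combining (3) and (7),

$$H_k\le\Big(1-\frac1{2K}\Big)H_{k-1}+\gamma S+\frac\eta K\qquad(s<k\le t).$$

Now $t-s\ge t/3$, and $H_s\le6t$ by Lem. 2.2. Hence

$$H_t\le6t\,e^{-t/(6K)}+2K\gamma S+2\eta\le2K\gamma S+8/t.$$

This proves (4), and (5) follows from Lem. A.2.

The special schedule is concave because $x\mapsto\sqrt x/\log^2x$ is increasing and concave on $[e^5,\infty)$. For small $c_0$, the condition on $t$ holds whenever $t\ge C_3d^2\log^4t$. In that case (5) and $\alpha_s\le2\beta_t/t$ bound the gap by $Cd\log t/\beta_t$, which gives (6). For the other values of $t$, (6) follows from the bound $2\sqrt d$ of Lem. A.2. ∎

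## 4 From almost Markov to almost optimal

It remains to show that a coupling which dissipates little is close to the bridge.

**Theorem 4.1 (Error bound).** *Assume (A), let $\eta,\ell,K$ be as in Thm. 2.1, and set $\tau_*=1/(8\beta(d+C_0\ell))$. For all $\tau\in[\tau_*/4,\tau_*]$ and all $\pi\in\Gamma(\mu,\nu)$ with $I(\pi)<\infty$,*

$$H_\beta(\pi)\le K\,\delta_\tau(\pi)+\eta.$$

At such a short time, $\delta_\tau$ only compares the laws $\pi_x$ at nearby points $x$. It shows that a smoothed conditional mean of $Y$ has an almost positive semidefinite Jacobian on average. We must turn this local information into global optimality without a loss exponential in $d$.

In this section, $\Lambda\ge1$ is a parameter, $L=d+\Lambda$, and $\rho=e^{-V}$ is a probability density with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\succeq\frac12\mathrm I$.

### 4.1 A rigidity inequality

The quantity $\|M\|_*-\operatorname{tr}M$ is nonnegative, and vanishes exactly when $M$ is symmetric positive semidefinite. If it vanishes everywhere for $M=\nabla m$, then $m$ is the gradient of a convex function, and $\mathbb E\langle m(X),X'-X\rangle\le0$ whenever $X$ and $X'$ have the same law. The next result is a stable version of this fact.

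**Proposition 4.2 (Rigidity).** *Let $m\in C^1(\mathbb R^d,\mathbb R^d)$ with $|m|\le1$, and let $j=2(\|\nabla m\|_*-\operatorname{tr}\nabla m)$. For $\lambda_0\in[e^{-\Lambda},1]$ and any pair $X,X'$ of variables with law $\rho$,*

$$\mathbb E\langle m(X),X'-X\rangle-\frac{\lambda_0}2\mathbb E|X'-X|^2\le64L\Lambda\,\mathbb Ej(X)+9e^{-\Lambda}.$$

The proof combines two known tools. The first is the comparison of a trace with a log-determinant, as in transport proofs of functional inequalities (Cordero-Erausquin, 2002; Ambrosio et al., 2008, Ch. 9). Alone, it gives no control where $m$ fails to be monotone, because a Brenier map can have an unbounded Jacobian. The second is the projection in convex order of Gozlan and Juillet (2020) and Alfonsi et al. (2020), whose Jacobian is capped. We show that the Jacobian inequality survives wherever the cap is not reached, and that it is not needed where the cap is reached.

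*Proof.* We may assume $\mathbb Ej(X)<\infty$.

**Step 1: a projection.** Let $\mathcal C\subset L^2(\rho)$ be the set of maps $f(x)=\mathbb E[X'|X=x]$, over all couplings of $\rho$ with itself. It is convex. It is also weakly compact, as a continuous image of $\Gamma(\rho,\rho)$. With norms in $L^2(\rho)$, put

$$\mathcal Q(f)=\|f-\mathrm{id}\|^2+\Big(1-\frac1{16L}\Big)\big(\|\mathrm{id}\|^2-\|f\|^2\big),\qquad G(\lambda)=\max_{f\in\mathcal C}\ \langle m,f-\mathrm{id}\rangle-\frac\lambda2\mathcal Q(f).$$

Since $\|\mathrm{id}\|^2-\|f\|^2=\mathbb E|X'-f(X)|^2$, we have $\|f-\mathrm{id}\|^2\le\mathcal Q(f)\le\mathbb E|X'-X|^2$. It thus suffices to bound $G(\lambda_0)$. We also have $G(\lambda)\le1/(2\lambda)$.

Fix $\lambda>0$. Expanding the squares shows that the maximizer $T$ is the projection onto $\mathcal C$ of

$$n=16L(\mathrm{id}+m/\lambda).$$

From now on, $(X,X')$ is a coupling with $\mathbb E[X'|X]=T(X)$. Using $T$ as a competitor for $G(2\lambda)$ gives

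$$G(\lambda)\le G(2\lambda)+\tfrac\lambda2\,\mathbb E|X'-X|^2.\tag{8}$$

Let $p=n-T$. The inequality characterizing the projection says that $(p(X),X')$ maximizes $\mathbb E\langle p(X),X'\rangle$ among couplings of its marginals. By the optimality criterion for the quadratic cost (Villani, 2009, Thm. 5.10), there is a closed proper convex function $\varphi$ such that

$$X'\in\partial\varphi^*(p(X))\quad\text{almost surely.}\tag{9}$$

Subdifferentials are closed and convex, so $T(X)\in\partial\varphi^*(p(X))$ as well. This means $n-T\in\partial\varphi(T)$, so we may take $T=\mathrm{prox}_\varphi\circ n$. The proximal map is the $1$-Lipschitz gradient of a convex function. In particular, $T$ is locally Lipschitz.

**Step 2: linear algebra.** At each point, the singular value decomposition gives $\nabla m=M_1M_2^\top$ with $\|M_1\|_F^2=\|M_2\|_F^2=\|\nabla m\|_*$. Set $U=(M_1+M_2)/2$ and $D=M_2-M_1$, so that $\|D\|_F^2=j$. The matrix $B=\mathrm I+\nabla m/\lambda$ has symmetric and antisymmetric parts

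$$\Sigma=\mathrm I+\frac{UU^\top}\lambda-\frac{DD^\top}{4\lambda},\qquad\Omega=\frac{UD^\top-DU^\top}{2\lambda}.$$

For $0\preceq A\preceq\mathrm I$ we have $\operatorname{tr}(AB)=\operatorname{tr}(A\Sigma)\ge-j/(4\lambda)$. Apply this to the Jacobians of mollifications of $\mathrm{prox}_\varphi$, and pass to the limit in distributions. This gives

$$\operatorname{div}T\ge-4Lj/\lambda\quad\text{almost everywhere.}\tag{10}$$

On the open set $O=\{j<2\lambda\}$ we have $\Sigma\succeq\frac12\mathrm I+UU^\top/\lambda$. There, the antisymmetric matrix $N=\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ satisfies

$$\|N\|_F\le\lambda^{-1}\|\Sigma^{-1/2}U\|_{\rm op}\|\Sigma^{-1/2}D\|_F\le\sqrt{2j/\lambda}.$$

Its nonzero eigenvalues are conjugate imaginary pairs. Hence, on $O$,

$$\log\det B-\log\det\Sigma=\log\det(\mathrm I+N)\le\tfrac12\|N\|_F^2\le j/\lambda.\tag{11}$$

**Step 3: three regions.** On $O$, the map $n$ is a local diffeomorphism. So for almost every $x\in O$, the matrix $A=\nabla\mathrm{prox}_\varphi(n(x))$ exists, $0\preceq A\preceq\mathrm I$, and $\nabla T=16L\,AB$. Define

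$$E_1=O\cap\{\|A\|_{\rm op}<1\},\qquad E_2=O\cap\{\|A\|_{\rm op}=1\},\qquad E_3=O^c.$$

Let $x_0$ minimize $V$, and set

$$\Phi=\operatorname{div}T-d-V\circ T+V,\qquad\zeta(z)=\big(d+V(z)-V(x_0)-4L\big)_+.$$

By definition, $\Phi\ge\operatorname{div}T-4L-\zeta\circ T$.

*On $E_1$*, the matrix $\nabla p=16L(\mathrm I-A)B$ is invertible. By the area formula, the image of $\rho|_{E_1}$ under $p$ is absolutely continuous. The set where $\partial\varphi^*$ has more than one element is Lebesgue-null. So (9) yields

$$X'=T(X)\quad\text{almost surely on }\{X\in E_1\}.\tag{12}$$

Thus $T_\#(\rho|_{E_1})\le\rho$. The area formula now gives $\rho\le(\rho\circ T)\det\nabla T$ almost everywhere on $E_1$. In particular $A\succ0$, so $A\Sigma$ has positive eigenvalues. Using $r-1\ge\log r$ and (11),

$$\operatorname{div}T-d=\operatorname{tr}(16LA\Sigma)-d\ge\log\det(16LA\Sigma)\ge\log\det\nabla T-\frac j\lambda\ge V\circ T-V-\frac j\lambda.$$

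That is, $\Phi\ge-j/\lambda$.

*On $E_2$*, we have $\operatorname{div}T=16L\operatorname{tr}(A\Sigma)\ge8L$. So $\Phi\ge4L-\zeta\circ T$.

*On $E_3$*, (10) and $j/\lambda\ge2$ give $\Phi\ge4L-8Lj/\lambda-\zeta\circ T$.

Let $u=T-\mathrm{id}$. Strong convexity gives $V\circ T-V\ge\langle\nabla V,u\rangle+\frac14|u|^2$. The three cases together show that, almost everywhere,

$$\operatorname{div}u-\langle\nabla V,u\rangle\ge\tfrac14|u|^2+4L\,\mathbf 1_{E_1^c}-8Lj/\lambda-\zeta\circ T.\tag{13}$$

**Step 4: integration.** By convexity of $V$,

$$\int e^{(V-V(x_0))/2}d\rho\le\int e^{-V((x+x_0)/2)}dx=2^d.$$

The function $\zeta$ is convex, and $r_+\le e^{r/2}$. By Jensen's inequality,

$$\mathbb E\zeta(T(X))\le\mathbb E\zeta(X')\le2^de^{d/2-2L}\le e^{-2\Lambda}.$$

Integrate (13) against $\chi\rho$, where $\chi$ is a compactly supported cutoff. The left side becomes $-\int\langle\nabla\chi,u\rangle d\rho$, which tends to zero as $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. We obtain

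$$\tfrac14\mathbb E|T(X)-X|^2+4L\rho(E_1^c)\le8L\,\mathbb Ej/\lambda+e^{-2\Lambda}.$$

Next use (12), the minimality of the conditional mean, and $\frac14|z-x_0|^2\le4L+\zeta(z)$:

$$\tfrac14\mathbb E|X'-T(X)|^2\le\tfrac14\mathbb E\big[\mathbf 1_{E_1^c}(X)|X'-x_0|^2\big]\le4L\rho(E_1^c)+e^{-2\Lambda}.$$

Adding the last two displays bounds $\frac14\mathbb E|X'-X|^2$ by $8L\,\mathbb Ej/\lambda+2e^{-2\Lambda}$. Then (8) becomes

$$G(\lambda)\le G(2\lambda)+16L\,\mathbb Ej+4\lambda e^{-2\Lambda}.$$

Let $k$ be the least integer with $2^k\lambda_0\ge e^\Lambda$. Then $k\le4\Lambda$ and $2^k\lambda_0\le2e^\Lambda$. Sum over $\lambda=\lambda_0,2\lambda_0,\dots,2^{k-1}\lambda_0$ and use $G(2^k\lambda_0)\le e^{-\Lambda}/2$. ∎

### 4.2 A log-Sobolev inequality for couplings

The conditional density $\kappa(x,y)$ of a Schrödinger bridge satisfies $\nabla_x\log\kappa=\beta(y-m(x))$, where $m$ is its conditional mean. The mean squared defect in this identity is one of the two terms of the projected Fisher information of Conforti et al. (2023), who prove a log-Sobolev inequality for it at high temperature. The following version holds at every $\beta\ge1$, up to an exponentially small additive term.

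**Proposition 4.3.** *Let $\kappa(x,y)\nu(dy)$ be a probability kernel, with $\nu$ supported in the unit ball. Assume that $\kappa$ is positive and $C^1$ in $x$, and that $\kappa$ and $\nabla_x\kappa$ are bounded when $x$ is bounded. Let $(X,Y)$ have law $\bar\pi=\rho(dx)\kappa(x,y)\nu(dy)$, and set*

$$m(x)=\mathbb E[Y|X=x],\qquad s(x,y)=\nabla_x\log\kappa(x,y)-\beta(y-m(x)).$$

*If $\beta\ge1$ and $\Lambda\ge\log(4\beta)$, then*

$$H_\beta(\bar\pi)\le65L\Lambda\,\mathbb E|s(X,Y)|^2+9\beta e^{-\Lambda}.$$

*Proof.* Assume $\mathbb E|s|^2<\infty$. Differentiating under the integral gives $\nabla m=\mathbb E[a(a+b)^\top|X]$, with $a=\sqrt\beta(Y-m(X))$ and $b=s/\sqrt\beta$. Since $|a|\,|a+b|\le\langle a,a+b\rangle+\frac12|b|^2$, the function $j$ of Prop. 4.2 satisfies $\mathbb Ej\le\mathbb E|s|^2/\beta$.

We use the tangent inequality behind the HWI inequality of Otto and Villani (2000); see Ambrosio et al. (2008, §10.1.1 and Thm. 10.4.9). Let $P=f\rho$ and $P'$ have finite second moments, with $f$ positive and $C^1$, and $\nabla\log f\in L^2(P)$. Then $\mathrm{KL}(P|\rho)<\infty$, and their optimal coupling $(X,X')$ satisfies

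$$\mathrm{KL}(P'|\rho)\ge\mathrm{KL}(P|\rho)+\mathbb E\langle\nabla\log f(X),X'-X\rangle+\tfrac14\mathbb E|X'-X|^2.$$

Apply this to the conditional laws given $Y=y$ of $\bar\pi$ and of the bridge $\bar\pi^*$ with the same marginals. The optimal couplings can be chosen measurably in $y$ (Villani, 2009, Cor. 5.22). We get variables with $(X,Y)\sim\bar\pi$ and $(X',Y)\sim\bar\pi^*$. With $u=X'-X$, Lem. A.1 gives

$$\begin{aligned}H_\beta(\bar\pi)&=\beta\,\mathbb E\langle Y,u\rangle+I(\bar\pi)-I(\bar\pi^*)\\&\le\beta\,\mathbb E\langle m(X),u\rangle-\mathbb E\langle s,u\rangle-\tfrac14\mathbb E|u|^2\\&\le\beta\Big(\mathbb E\langle m(X),u\rangle-\frac1{8\beta}\mathbb E|u|^2\Big)+2\,\mathbb E|s|^2.\end{aligned}$$

Apply Prop. 4.2 with $\lambda_0=1/(4\beta)$, and use $L\Lambda\ge2$. ∎

### 4.3 Smoothing the coupling

Prop. 4.3 needs a smooth kernel. We build one by averaging tilts of the laws $\pi_x$, an operation that preserves kernels of the form $x\mapsto b[x]$.

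*Proof of Thm. 4.1.* Let $\Lambda=C_0\ell$ with $C_0\ge4$, so that $\Lambda\ge\log(4\beta)$. Write $H=H_\beta(\pi)<\infty$ and $\sigma^2=\tau/\beta$. Then

$$8L\beta^2\le\sigma^{-2}\le32L\beta^2,\qquad\beta\tau\le\tfrac1{16}.$$

Draw $X\sim\mu$ and, independently, $Z\sim\mathcal N(0,\sigma^2\mathrm I)$, whose density we call $\phi$. Set $\bar X=X+Z$, and draw $\bar Y\sim\pi_X[Z]$. Let $\bar\pi$ be the law of $(\bar X,\bar Y)$, and let $\bar\delta=I(X;\bar Y|\bar X)$. The law $\rho$ of $\bar X$ is smooth, positive and $\frac12$-strongly log-concave.

**Step 1: $H\le3(\bar\delta+H_\beta(\bar\pi))$.** For any $b$, we have $b[\bar X]=(b[X])[Z]$. Lems. A.3 and A.1 give

$$\mathbb E\,\mathrm{KL}\big(\pi_X[Z]\,\big|\,b[\bar X]\big)\ge\mathbb E\big[e^{-2\beta|Z|}\big]H\ge e^{-2\beta\sigma\sqrt d}H\ge H/3.$$

By (1) and Lem. A.1, the minimum of the left side over $b$ is $\bar\delta+H_\beta(\bar\pi)$.

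**Step 2: $\bar\delta\le3\delta_\tau(\pi)+e^{-\Lambda}(H+1+\Lambda)$.** Let $\mathcal A=\{|Z|^2\le8L\sigma^2\}$. On $\mathcal A$ we have $\beta|Z|\le1$. On its complement we have $2\beta|Z|\le|Z|^2/(8\sigma^2)$. Hence

$$\mathbb P(\mathcal A^c)\le\mathbb E\big[\mathbf 1_{\mathcal A^c}e^{2\beta|Z|}\big]\le e^{-L}\,\mathbb Ee^{|Z|^2/(4\sigma^2)}=e^{-L}2^{d/2}\le e^{-\Lambda}.\tag{14}$$

For the interpolant of Alg. 1, the law of $(\theta_\tau-x,Y)$ given $X=x$ is

$$\phi(z)\,e^{\beta\langle z,y\rangle-\beta\tau|y|^2/2}\,dz\,\pi_x(dy).$$

When $\beta|z|\le1$, its density in $z$ is at least $e^{-1-\beta\tau/2}\phi(z)$. Moreover, reweighting $\mathrm{law}(Y|X=x,\theta_\tau=x+z)$ by $e^{\beta\tau|y|^2/2}$ gives exactly $\pi_x[z]$. Let $q_v$ be $\mathrm{law}(Y|\theta_\tau=v)$ reweighted in the same way. By Lem. A.3,

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathrm{KL}(\pi_X[Z]\,|\,q_{\bar X})\big]\le e^{1+\beta\tau}\delta_\tau(\pi)\le3\delta_\tau(\pi).$$

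With $b^*$ from Lem. A.1, Lem. A.3 and (14) also give

$$\mathbb E\big[\mathbf 1_{\mathcal A^c}\,\mathrm{KL}(\pi_X[Z]\,|\,b^*[\bar X])\big]\le e^{-\Lambda}H.$$

By (1), the sum of these two expectations bounds $I(X;\bar Y|\bar X,\mathbf 1_{\mathcal A})$. Removing $\mathbf 1_{\mathcal A}$ from the conditioning costs at most its entropy, which is at most $(1+\Lambda)e^{-\Lambda}$ by (14).

**Step 3: $\mathbb E|s|^2\le4\bar\delta/\sigma^2$.** Let $k=d\pi/d(\mu\otimes\nu)$. The density of $\bar Y$ given $\bar X=v$, with respect to $\nu$, is

$$\kappa(v,y)=\frac1{\rho(v)}\int\frac{\phi(v-x)\,e^{\beta\langle v-x,y\rangle}}{\int e^{\beta\langle v-x,y'\rangle}\pi_x(dy')}\,k(x,y)\,\mu(dx).$$

The fraction under the integral and its derivatives in $v$ are bounded, and $\int k(x,y)\mu(dx)=1$ for $\nu$-almost every $y$. So $\kappa$ meets the assumptions of Prop. 4.3.

Let $m_{v,x}$ be the mean of $\pi_x[v-x]$. Differentiating and using Bayes' rule, we find

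$$s(v,y)=\mathbb E[g\mid\bar X=v,\bar Y=y],\qquad g=\beta\big(m(v)-m_{v,X}\big)+\frac{X-\mathbb E[X|\bar X=v]}{\sigma^2}.$$

Condition on $\bar X=v$ and fix a unit direction. Both terms of $g$ are centered. The first ranges in an interval of length $2\beta$, so it is sub-Gaussian with proxy $\beta^2$. The second is sub-Gaussian with proxy $\sigma^{-2}$, because $\mathrm{law}(X|\bar X=v)$ is $\sigma^{-2}$-strongly log-concave. Their sum has proxy $(\beta+\sigma^{-1})^2\le2\sigma^{-2}$. The Donsker–Varadhan inequality then gives

$$|s(v,y)|^2\le4\sigma^{-2}\,\mathrm{KL}\big(\mathrm{law}(X|\bar X=v,\bar Y=y)\,\big|\,\mathrm{law}(X|\bar X=v)\big).$$

Taking expectations proves the claim.

**Conclusion.** Steps 1 to 3 and Prop. 4.3 give

$$H\le K_0\big(\delta_\tau(\pi)+e^{-\Lambda}(H+\Lambda)\big),\qquad K_0=C_4\beta^2L^2\Lambda,$$

where $C_4$ does not depend on $C_0$. Since $L\le2d\Lambda$ and $\beta^2d^2/\eta\le e^{2\ell}\le e^{\Lambda/2}$,

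$$K_0\Lambda e^{-\Lambda}\le4C_4\Lambda^4e^{-\Lambda/2}\eta\le\eta/2$$

for $C_0$ large enough. Absorbing the term in $H$ yields $H\le2K_0\delta_\tau(\pi)+\eta$. ∎

**Remark 4.4 (Other sources).** Fix the kernel $(\pi_x)$ and vary $\mu$. By Lem. A.1 and (1), both $H_\beta$ and $\delta_\tau$ are minima of $\mu$-integrals of nonnegative functions. The perturbation argument of Holley and Stroock (1987) therefore applies. If $\mu$ has a density $\omega$ with respect to a $1$-strongly log-concave law, and $\sup\omega/\inf\omega\le\Theta$, then Thm. 4.1 and (3) hold with $(\Theta K,\Theta\eta)$ in place of $(K,\eta)$. This covers every log-concave density supported in the unit ball, with $\Theta=\sqrt e$.

## 5 The case of discrete time

Gushchin et al. (2024) replace the diffusion by a Markov chain. Take the uniform grid $s_k=k/(N+1)$, that is, $\tau_k=k/(N+1-k)$ for $1\le k\le N$. Let $P$ be the law of $(X,\theta_{\tau_1},\dots,\theta_{\tau_N},Y)$, and $M$ the Markov chain with the same laws of consecutive pairs. The new coupling $\pi'$ is the law of the endpoints of $M$.

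**Proposition 5.1.** *Assume (A), and start discrete-time IMF from $\pi_0=\mu\otimes\nu$. Then Thm. 2.1 holds if $N\ge C\beta(d+\ell)$, and the bounds (4) and (5) of Thm. 3.1 hold if $N\ge C\beta_t(d+\log t)$.*

*Proof.* Let $P^*$ be built from $\pi^*_\beta$. The factor $e^{\beta\langle x,y\rangle}$ of $\pi^*_\beta$ cancels against the Gaussian increments, so the density of $P^*$ is a product of functions of consecutive pairs. Thus $P^*$ is Markov. The chain rule and (1) give, for every $k$,

$$H_\beta(\pi)=\mathrm{KL}(P|P^*)=\mathrm{KL}(P|M)+\mathrm{KL}(M|P^*)\ge\delta_{\tau_k}(\pi)+H_\beta(\pi').$$

We have $\tau_1=1/N\le\tau_*<\tau_N$ and $\tau_{k+1}\le4\tau_k$. So some $\tau_k$ lies in $[\tau_*/4,\tau_*]$, and Thm. 4.1 gives (3).

For the a priori bound, we use the monotonicity argument of Chizat (2024, Lem. 2.2):

$$F_{\beta_t}(\pi_t)\le F_{\beta_t}(\pi_{t-1})\le F_{\beta_{t-1}}(\pi_{t-1})\le\dots\le\langle c,\mu\otimes\nu\rangle.$$

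Hence $H_{\beta_t}(\pi_t)\le2\beta_t\sqrt d$ by Lems. A.1 and A.2. The rest of both proofs is unchanged. ∎

## 6 Conclusion

For a strongly log-concave source and a bounded target, the worst-case relaxation time of IMF is quadratic in the inverse temperature, up to logarithms, and polynomial in the dimension. Annealing then gives the same two error terms as for Sinkhorn's algorithm, and one run solves OT at the rate $\tilde O(d^2/\sqrt t)$.

Our lower bound concerns a fixed temperature and a chosen initial coupling. We have not shown that $t^{-1/2}$ is optimal over all schedules. The optimal dependence on $d$, unbounded targets, and the effect of errors in the learned drift also remain to be understood.

## References

- Alfonsi, Corbetta, Jourdain (2020). Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.*
- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
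- Brunick, Shreve (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*
- Chizat (2024). Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620.
- Chizat, Delalande, Vaškevičius (2026). Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. *Math. Program.*
- Conforti, Lacker, Pal (2023). Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv preprint.
- Cordero-Erausquin (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*
- Crandall, Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*
- Gentiloni Silveri, Conforti, Durmus (2025). Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871.
- Gozlan, Juillet (2020). On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*
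- Gushchin, Selikhanovych, Kholkin, Burnaev, Korotin (2024). Adversarial Schrödinger bridge matching. *NeurIPS*.
- Hertrich, Chambolle, Delon (2025). On the relation between rectified flows and optimal transport. *NeurIPS*; arXiv:2505.19712.
- Holley, Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*
- Kholkin et al. (2024). Diffusion & adversarial Schrödinger bridges via Iterative Proportional Markovian Fitting. arXiv:2410.02601.
- Lipinski, Buze (2026). Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984.
- Liu, Gong, Liu (2023). Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*.
- Nutz (2021). *Introduction to Entropic Optimal Transport*. Lecture notes.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
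- Peluchetti (2023). Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*.
- Saumard, Wellner (2014). Log-concavity and strong log-concavity: a review. *Statistics Surveys*.
- Shi, De Bortoli, Campbell, Doucet (2023). Diffusion Schrödinger bridge matching. *NeurIPS*; arXiv:2303.16852.
- Sokolov, Korotin (2025). Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770.
- Villani (2009). *Optimal Transport: Old and New*. Springer.

## A Background on entropic OT

**Lemma A.1.** *Let $\mu$ have a finite second moment and let $\nu$ be supported in the unit ball. There is a probability measure $b^*$ such that $(\pi^*_\beta)_x=b^*[x]$. For $\pi\in\Gamma(\mu,\nu)$,*

$$H_\beta(\pi)=\beta\big(F_\beta(\pi)-\mathrm{EOT}_\beta\big)=\min_b\int\mathrm{KL}(\pi_x\,|\,b[x])\,\mu(dx),$$

*where $b$ ranges over probability measures on the unit ball.*

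*Proof.* Since $c\in L^1(\mu\otimes\nu)$, the bridge has a density of the form $e^{f(x)+g(y)-\beta c(x,y)}$ with respect to $\mu\otimes\nu$ (Nutz, 2021, Thm. 4.2). This gives $b^*$. For any $b$, the integral in the statement equals

$$I(\pi)-\beta\int\langle x,y\rangle\,d\pi+\mathrm{KL}(\nu|b)+\int\log\Big(\int e^{\beta\langle x,y\rangle}b(dy)\Big)\mu(dx).$$

This is $\beta F_\beta(\pi)+r(b)$, where $r(b)\in(-\infty,\infty]$ does not depend on $\pi\in\Gamma(\mu,\nu)$. Taking $\pi=\pi^*_\beta$ shows that $r(b)\ge-\beta\,\mathrm{EOT}_\beta$, with equality at $b^*$. For $b=b^*$, the integral is $\mathrm{KL}(\pi|\pi^*_\beta)$. ∎

**Lemma A.2.** *Under (A), every $\pi\in\Gamma(\mu,\nu)$ satisfies*

$$\langle c,\pi\rangle-\mathrm{OT}\le\min\Big\{2\sqrt d,\ \frac{H_\beta(\pi)+d(3+\log\beta)}\beta\Big\}.$$

*Proof.* The first bound holds because $|\mathbb E\langle X-\mathbb EX,Y\rangle|\le\sqrt d$ for every coupling.

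For the second, let $(X,Y)$ be an optimal pair, and let $\tilde X$ be $X$ plus independent $\mathcal N(0,\beta^{-2}\mathrm I)$ noise. Draw $X'$ from $\mathrm{law}(X|\tilde X)$, independently of $(X,Y)$ given $\tilde X$. The coupling $(X',Y)$ has excess cost at most $\mathbb E|X-X'|\le2\sqrt d/\beta$. Also,

$$I(X';Y)\le I(X;\tilde X)\le\tfrac d2\log(1+\beta^2).$$

Hence $\beta(\mathrm{EOT}_\beta-\mathrm{OT})\le d(3+\log\beta)$. Conclude with Lem. A.1 and $I(\pi)\ge0$. ∎

**Lemma A.3.** *Let $p^\omega,q^\omega$ be probability measures $p,q$ reweighted by a positive function $\omega$ and normalized. Then*

$$\mathrm{KL}(p^\omega|q^\omega)\le\frac{\sup\omega}{\inf\omega}\,\mathrm{KL}(p|q).$$

*In particular, a common tilt by $z$ changes relative entropy by a factor between $e^{-2\beta|z|}$ and $e^{2\beta|z|}$.*

*Proof.* Assume $p\ll q$. Let $\psi(r)=r\log r-r+1\ge0$ and $a=\int\omega\,dq/\int\omega\,dp$. Direct computation gives

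$$\frac{\int\omega\,\psi(dp/dq)\,dq}{\int\omega\,dp}=\mathrm{KL}(p^\omega|q^\omega)+a-1-\log a.$$

The claim follows from $a-1\ge\log a$ and $\int\psi(dp/dq)\,dq=\mathrm{KL}(p|q)$. ∎

## B Proof of the lower bound

Write $e=e_1$. Represent a coupling with $X\sim\mu$ and $Y\in\{\pm e\}$ by the function $h(x)=\mathbb E[\langle Y,e\rangle|X=x]$. Then $\mathcal R=\mathcal R_\beta$ acts on all measurable $h:\mathbb R^d\to[-1,1]$ and preserves $\int h\,d\mu$.

**Step 1: $\mathcal R$ is nonexpansive in $L^1(\mu)$.** The drift is $a_\tau e$, where

$$a_\tau=\frac{\rho_+-\rho_-}{\rho_++\rho_-},\qquad\rho_\pm=\Big(\frac{1\pm h}2\,\mu\Big)*\mathcal N\Big(\pm\tau e,\frac\tau\beta\mathrm I\Big).$$

The function $a_\tau$ is nondecreasing in $h$. For bounded $\tau$ and on bounded sets, $|\nabla\rho_\pm|=O(\tau^{-1/2})$ and $\rho_++\rho_-$ is bounded below. So $a_\tau$ has a local Lipschitz constant $O(\tau^{-1/2})$, which is integrable at $0$.

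Let $h\le h'$, and run both diffusions with the same starting point and noise. Their difference is parallel to $e$. Gronwall's lemma applied to $\langle\xi_\tau-\xi'_\tau,e\rangle_+$ shows that this quantity stays zero. Thus $\mathcal Rh\le\mathcal Rh'$.

A map that preserves order and integrals is nonexpansive (Crandall and Tartar, 1980). Indeed, for arbitrary $h,h'$, we have $(\mathcal Rh-\mathcal Rh')_+\le\mathcal R(h\vee h')-\mathcal Rh'$, and the right side has integral $\int(h-h')_+\,d\mu$.

**Step 2: an almost fixed point.** Let $w=(e_1+e_2)/2$ and $v=e-w$. Then $v\perp w$ and $\langle w,e\rangle=|w|^2=\frac12$. Take $h_0(x)=\t
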